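# Weight grouping priors are universal for logistic regression with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian logistic regression is considered with $n$ weights confined to $[-1,1]$ and a data matrix whose columns have Euclidean norm at most $\kappa$. An explicit prior is constructed which divides the weights into $O((1+\kappa)\log n)$ groups of equal values. Whatever the labels and the correlations, its cumulative log-loss exceeds that of any exchangeable prior on $[-1,1]^n$ by at most $O((1+\kappa)\log^2 n)$. For weak attributes, $\kappa=n^{-\alpha}$ with $\alpha>0$ fixed, a constant number of groups gives an excess of $O(\log n)$. In this regime grouping is also necessary. If $s-2<1/(2\alpha)<s-1$, a closed family of priors for i.i.d. weights competes with all such priors if and only if it contains every prior with $s$ centers, two of them at $\pm1$. Finally, for weak attributes and polynomially many records, a randomized polynomial-time algorithm is given. It approximates the predictions and finds a grouping prior whose marginal likelihood is nearly the largest among all i.i.d. priors on $[-1,1]$.

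*Keywords:* logistic regression, weight grouping, empirical Bayes, exchangeability, moment spaces

## 1. Introduction

The choice of a prior on the weights is a basic problem in regression with many attributes. The usual candidates either shrink the weights or select a few of them. Korzeń, Jaroszewicz & Klęsk (2013) argued for a third option, in which the weights gather around a few centers learned from the data. Their experiments used three centers, their algorithm is a local search, and their sample complexity bound assumes known groups. Three questions remain. Can grouping be trusted when the true weights are not grouped? How many groups are needed? Can weights and centers be learned together efficiently?

We answer these questions for Bayesian prediction with bounded weights and exactly equal weights within each group. Let $\kappa$ bound the column norms once the weights are scaled to $[-1,1]$.

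1. One explicit grouping prior predicts almost as well as *every* exchangeable prior on $[-1,1]^n$, on *every* dataset (Theorem 5.1). The competitors include truncated Gaussian, Laplace and spike-and-slab priors tuned in hindsight, and an oracle which knows the weights up to their order.
2. For $\kappa=n^{-\alpha}$, with $1/(2\alpha)$ not an integer, grouping priors with $\lceil 1/(2\alpha)\rceil+1$ centers, two of them at $\pm1$, form the smallest closed family which competes with all i.i.d. priors (Corollary 5.5).
3. For $\kappa\le n^{-\alpha}$ and polynomially many records, the predictions and the nonparametric maximum likelihood prior can be approximated in polynomial time, the latter in likelihood value (Theorem 5.6).

Competing with an oracle which knows the parameters up to order is the compound decision problem of Robbins (1951). It is well understood when each parameter has its own independent observation (Jiang & Zhang, 2009; Greenshtein & Ritov, 2009; Han & Niles-Weed, 2024). In that setting the maximum likelihood prior is discrete (Lindsay, 1983). For Gaussian observations, moment matching gives approximations with few atoms (Ghosal & van der Vaart, 2001), and Polyanskiy & Wu (2020) bound the number of atoms of the maximizer itself. In regression all weights enter every observation. Our bounds allow this and need no distributional assumption on the labels.

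For linear regression, Mukherjee et al. (2023) prove consistency of the maximum likelihood prior and of a mean field surrogate under conditions on the design. Fan et al. (2023) analyze a gradient flow for it at high noise. We obtain a global guarantee for the actual marginal likelihood from a condition on column norms alone.

Our algorithm samples from posteriors with discrete priors. Known guarantees typically restrict the spectrum of the interaction matrix (Bauerschmidt & Bodineau, 2019; Eldan et al., 2022; Montanari & Wu, 2024), and correlated attributes produce large outlying eigenvalues. For Ising models, Mikulincer & Sohn (2025) allow one such outlier, and Guo et al. (2026) give a different spectral criterion. We need arbitrarily many outliers, several centers and the logistic likelihood, so we prove the required mixing bound.

Section 2 gives the motivation, Section 3 the prior, and Section 4 the algorithm. The theorems are stated in Section 5, and Section 6 concludes. Proofs are in the Appendix.

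## 2. Motivation and a simplified case

A dataset consists of records $(\mathbf x_i,d_i)$, $i=1,\dots,m$, with $\mathbf x_i\in\mathbb R^n$, $n\ge2$, and $d_i\in\{0,1\}$. With $\sigma(z)=1/(1+e^{-z})$ and arbitrary known offsets $b_i$, the likelihood is
$$L(\mathbf w)=\prod_{i=1}^m\sigma\big((2d_i-1)(\mathbf w^T\mathbf x_i+b_i)\big).$$
The weights lie in $I=[-1,1]$. Any other bounded interval reduces to this one by changing the attributes and offsets. Throughout, $\kappa>0$ satisfies
$$\|x_{\cdot j}\|_2\le\kappa,\qquad j=1,\dots,n.$$

The *evidence* of a prior $P$ on $I^n$ is $Z(P)=\int L\,dP$. For a distribution $G$ on $I$ we write $Z(G)$ for $Z(G^{\otimes n})$. By the chain rule, $-\log Z(P)$ is the total log-loss of predicting each label from the posterior given the earlier records. A prior is *exchangeable* if it is invariant under permutations of the weights.

Small $\kappa$ is natural for redundant attributes. In the model of Korzeń et al. (2013, Section 5.3), the attributes are bounded noisy copies of a few hidden variables. With groups of comparable sizes the weights are of order $1/n$, so after rescaling $\kappa=O(\sqrt m/n)$. This is small for $m\ll n^2$, although the largest eigenvalue of the Gram matrix is of order $m/n$.

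To see why grouping might be universal, let $\bar L(\mathbf w)$ be the average of $L$ over all permutations of $\mathbf w$. Every exchangeable $P$ has $Z(P)=\int\bar L\,dP$. Suppose that $L$ were convex in each weight. Then $\bar L$ would be maximized on $\{-1,1\}^n$. Now take the prior with centers $\pm1$ and a uniformly distributed mixing proportion. It gives probability $1/(n+1)$ to each possible number of positive weights, so its evidence would be at least $Z(P)/(n+1)$.

The logistic likelihood is not convex in a weight, but each of its even derivatives is almost nonnegative.

**Lemma 2.1.** *Let $\varphi$ be $L$ as a function of one weight, the others being fixed. On any interval of length $\ell$ with $10\kappa\ell\le1$, and for every $k\ge1$,*
$$\frac{\ell^{2k}\varphi^{(2k)}}{(2k)!}\ \ge\ -\tfrac12(10\kappa\ell)^{2k}\min\varphi, \tag{1}$$
*where the minimum is over that interval.*

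The proof is in Appendix A.1. There is no comparable upper bound, since $\varphi$ can grow at an arbitrarily large exponential rate. Matching moments is therefore not enough: the matching must have an error of the right sign.

## 3. A universal a-priori distribution with weight grouping

Fix integers $J,k\ge1$. Divide $I$ into $J$ equal *pieces*, whose endpoints we call *knots*. Let $\mathcal G_{J,k}$ be the set of distributions supported on the knots and at most $k-1$ further points in each piece. Put
$$s=Jk+1,\qquad r=J(2k-1),\qquad \delta=(20\kappa/J)^{2k}.$$

The **universal grouping prior** generates the weights as follows.

1. Every knot is a center. Independently in each piece $[a,b]$, draw $k-1$ *free* centers with joint density proportional to
$$\prod_l(c_l-a)^2(b-c_l)^2\prod_{l<l'}(c_l-c_{l'})^4. \tag{2}$$
2. Draw proportions $q_1,\dots,q_s$ from the Dirichlet distribution with parameter $1$ at each knot and $2$ at each free center.
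3. Draw the weights independently from the distribution $G$ which puts mass $q_l$ on the $l$-th center.

Let $\Pi$ be the law of $G$. The evidence of this prior is $Z_{J,k}=\int Z(G)\,d\Pi(G)$. For example, $J=1$, $k=2$ gives three centers $-1,c,1$, with density proportional to $(1-c^2)^2$ for $c$ and Dirichlet$(1,2,1)$ proportions.

The choice of $\Pi$ comes from a change of variables. Let $\mathcal S$ be the space of continuous functions on $I$ which are polynomials of degree at most $2k-1$ on each piece. Choose a basis $1,B_1,\dots,B_r$ and write $B=(B_1,\dots,B_r)$. The *moment vector* of a distribution $G$ is $\int B\,dG$. These vectors form a convex body $M\subset\mathbb R^r$.

**Lemma 3.1.** *Every $z\in M$ is the moment vector of exactly one $G_z\in\mathcal G_{J,k}$. If $z$ is uniform on $M$, then $G_z$ has law $\Pi$.*

For $J=1$, $G_z$ is the Gauss–Lobatto quadrature rule (Karlin & Studden, 1966). Uniform moment vectors were studied by Chang et al. (1993), and their link with densities of type (2) by Birke & Dette (2009). The next lemma adapts the classical extremal property of this rule.

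**Lemma 3.2.** *Assume $20\kappa\le J$. Let $G_0\in\mathcal G_{J,k}$, let $G_1$ be any distribution on $I$, and let $0\le t\le1$. If $z$ is the moment vector of $(1-t)G_0+tG_1$, then every $\varphi$ from Lemma 2.1 satisfies*
$$\int\varphi\,dG_z\ \ge\ (1-t)\int\varphi\,dG_0+te^{-\delta}\int\varphi\,dG_1. \tag{3}$$

Both lemmas are proved in Appendix A.2.

## 4. Learning algorithm and implementation details

The algorithm uses $J=1$. We count arithmetic operations on real numbers, evaluations of elementary functions and draws of uniform random variables.

### 4.1. The evidence for fixed centers

For a finitely supported $G$, the Gibbs sampler picks a random attribute and redraws its weight from the posterior given the other weights. For any $\mathbf v$ in the support,
$$Z(G)=L(\mathbf v)\prod_{j=1}^n\frac{G(\{v_j\})}{\Pr(w_j=v_j\mid w_1=v_1,\dots,w_{j-1}=v_{j-1},\ \text{data})}. \tag{4}$$
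Following Jerrum et al. (1986), we estimate the denominators in turn. At stage $j$ we run the sampler with the first $j-1$ weights fixed and choose $v_j$ as the most frequent value of $w_j$.

### 4.2. The final algorithm

Given an accuracy $\epsilon\in(0,1)$, let $N=\lceil C\epsilon^{-2}(8n/\epsilon)^r\rceil$, where $C$ is a large absolute constant.

1. Draw $G^{(1)},\dots,G^{(N)}$ independently from $\Pi$, using rejection from the uniform distribution for (2).
2. Estimate each $Z(G^{(l)})$ within a factor $e^{\pm\epsilon/4}$ by (4).
3. Return the average $\widehat Z$ of the estimates, and the prior $\widehat G$ with the largest estimate.

Weights can then be drawn by the Gibbs sampler for $\widehat G$. Each predictive probability of the universal prior is a ratio of two evidences, so it is computed by the same algorithm.

## 5. Theoretical properties

### 5.1. Universality theorems

**Theorem 5.1.** *Assume $20\kappa\le J$.*

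*(a) For every distribution $G$ on $I$ there is $G'\in\mathcal G_{J,k}$, not depending on the data, such that for every dataset with column norms at most $\kappa$,*
$$\log Z(G)\le\log Z(G')+n\delta.$$

*(b) For every such dataset and every exchangeable prior $P$ on $I^n$,*
$$\log Z(P)\le\log Z_{J,k}+R,\qquad R=\log\binom{n+r}{r}+n\delta. \tag{5}$$

The binomial factor has the form found in de Finetti reductions for finite alphabets and finite-dimensional quantum systems (Christandl et al., 2009). Here the alphabet is a continuum, and the two priors may be mutually singular. Since (5) holds for all offsets, it remains true when both models have an independent intercept with the same prior.

Substitution and the bound $\binom{n+r}{r}\le(n+1)^r$ give the following.

**Corollary 5.2.** *(a) For any $\kappa$, the choice $J=\lceil20e\kappa\rceil$, $k=\lceil\frac12\log n\rceil$ gives $s=O((1+\kappa)\log n)$ and $R=O((1+\kappa)\log^2n)$.*

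*(b) If $\kappa\le n^{-\alpha}$ for a fixed $\alpha>0$, then $J=1$ and any fixed $s>1+1/(2\alpha)$ give $R\le(2s-3)\log(n+1)+o(1)$.*

When $|x_{ij}|\le1$ we may take $\kappa=\sqrt m$, and the excess loss per record is $O(\log^2n/\sqrt m)$. Variable selection is included. A vector $\mathbf w\in I^n$ with $v$ nonzero entries has at most $n^v$ rearrangements, so the total loss is at most that of $\mathbf w$ plus $v\log n+R$. In the hidden variable scaling $\kappa=O(\sqrt m/n)$, three groups suffice whenever $m=o(n^{3/2})$.

Ng (2004) showed that rotational invariance limits what a learning algorithm can achieve. For permutation invariance and symmetric designs, grouping attains the limit up to $R$.

**Corollary 5.3.** *Let the data matrix be random, with column norms at most $\kappa\le J/20$ and a law invariant under permutations of the columns. Let the labels follow the logistic model with fixed offsets and any fixed $\mathbf w\in I^n$. Consider any sequential predictor whose output is unchanged by permuting the attributes; it may be designed for this $\mathbf w$. The expected total log-loss of the universal grouping prior exceeds that of this predictor by at most $R$.*

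The proofs are in Appendix A.3.

### 5.2. The necessity of grouping and the number of groups

**Theorem 5.4.** *Let $k\ge0$, and let the support of $G^*$ consist of $-1$, $1$ and exactly $k$ interior points. Let $\mathcal F$ be a nonempty weakly closed family of distributions on $I$ with $G^*\notin\mathcal F$. There are $c,C>0$, depending only on $G^*$ and $\mathcal F$, with the following property. For all $n$ and $\kappa\le c$, some dataset with $n$ attributes, at most $Cn/\kappa^2$ records, zero offsets and column norms at most $\kappa$ satisfies*
$$\max_{G\in\mathcal F}\log Z(G)\le\log Z(G^*)-cn\kappa^{2k}+C.$$

Define the worst-case loss of a family by
$$\Delta_n(\mathcal F)=\sup\Big(\max_G\log Z(G)-\max_{G\in\mathcal F}\log Z(G)\Big),$$
where the supremum is over datasets with $n$ attributes and column norms at most $n^{-\alpha}$.

**Corollary 5.5.** *Let $s\ge2$ be an integer with $s-2<1/(2\alpha)<s-1$, and let $\mathcal F$ be a fixed nonempty weakly closed family of distributions on $I$. If $\mathcal F\supseteq\mathcal G_{1,s-1}$, then $\Delta_n(\mathcal F)\to0$. Otherwise $\Delta_n(\mathcal F)=\Omega(n^{1-2\alpha(s-2)})$.*

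Thus $s-1$ groups lose a power of $n$ on some datasets, even with centers chosen in hindsight. So does the family of all log-concave priors on $I$, which contains the truncated Gaussian, Laplace and elastic net priors. Three groups are necessary and sufficient for $1/4<\alpha<1/2$. The proofs are in Appendix A.4.

### 5.3. Running time

**Theorem 5.6.** *There is an absolute constant $c>0$ with the following property. Assume $\kappa\le c/\log(n+m)$, $J=1$, $k\le\lceil\log n\rceil$ and $n\delta\le1$. The algorithm of Section 4 uses $(n/\epsilon)^{O(k)}m^{O(1)}$ operations in expectation. With probability at least $3/4$,*
$$|\log\widehat Z-\log Z_{1,k}|\le\epsilon\qquad\text{and}\qquad\log Z(\widehat G)\ge\max_G\log Z(G)-\epsilon-n\delta,$$
*where the maximum is over all distributions on $I$.*

If $\kappa\le n^{-\alpha}$ and $m$ is polynomial in $n$, the assumptions hold for large $n$ with any fixed $k>1/(2\alpha)$. The running time is then polynomial and $n\delta\to0$.

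The proof (Appendix A.5) has two parts. Lemma 3.2 and Theorem 5.1 show that $N$ random priors suffice, however many local maxima the evidence has. The following bound, proved in Appendix A.6, handles each of these priors.

**Proposition 5.7.** *If $\kappa\le c/\log(n+m)$, the Gibbs sampler has spectral gap at least $1/(8n)$ for every product of finitely supported priors on $I$.*

## 6. Conclusions and future research

For bounded weights, grouping does not require a belief that the true weights are grouped. One grouping prior competes with all exchangeable priors on every dataset. For polynomially weak attributes, grouping priors are also necessary among i.i.d. priors, and they can be learned in polynomial time.

The results have limits. They concern Bayesian prediction and evidence, not the posterior mode computed by Korzeń et al. (2013). The comparison covers neither unbounded weights nor non-exchangeable priors built from the observed correlations. The exponent of the running time grows as $\alpha\to0$, and we have not tested the algorithm experimentally. It would be interesting to know whether the exponent can be made independent of $\alpha$.

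## Appendix A. Proofs

### Appendix A.1. Proof of Lemma 2.1

Rescale so that $\ell=1$ and $\kappa\le1/10$. Fix $x$ in the interval and let $h=(\log\varphi)'(x)$. In the strip $|\operatorname{Im}\zeta|\le1$ we have $|(\log\sigma)''(\zeta)|=|2\cosh(\zeta/2)|^{-2}\le1/3$. Hence, for complex $|z|\le1/\kappa$,
$$\varphi(x+z)=\varphi(x)e^{hz+\omega(z)},\qquad|\omega(z)|\le\kappa^2|z|^2/6.$$
Write $e^{\omega(z)}=1+\sum_{l\ge1}a_lz^l$. Cauchy's estimate gives $|a_l|\le(e^{1/6}-1)\kappa^l\le\kappa^l/5$, and
$$\frac{\varphi^{(2k)}(x)}{(2k)!\,\varphi(x)}=\frac{h^{2k}}{(2k)!}+\sum_{l=1}^{2k}a_l\frac{h^{2k-l}}{(2k-l)!}.$$
If $|h|\ge4k\kappa$, the $l$-th summand has modulus at most $2^{-l}/5$ times the first term, so the expression is positive. Otherwise it is at least $-\kappa^{2k}e^{4k}/5$, and $\varphi(x)\le e^{0.4k+1/600}\min\varphi$. Since $e^{2.2}<10$, inequality (1) follows. □

### Appendix A.2. Proofs of the lemmas on moments

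*Proof of Lemma 3.1.* Every finite positive measure on $[a,b]$ has the same moments of orders $0,\dots,2k-1$ as some positive measure supported on $a$, $b$ and at most $k-1$ interior points (Karlin & Studden, 1966). Applying this in each piece gives existence.

For uniqueness, use the following basis of $\mathcal S$: the piecewise linear hat functions at the knots, and the functions $(x-a)(b-x)x^i$, $0\le i\le2k-3$, supported on single pieces. The difference of two members of $\mathcal G_{J,k}$ has at most $2k-2$ atoms inside a piece. If it annihilates the functions of the second kind, these atoms vanish by the Vandermonde determinant. The hat functions then determine the masses at the knots. Since $\mathcal G_{J,k}$ is compact, $G_z$ is continuous in $z$.

Parametrize the members with exactly $s$ atoms by their ordered free centers and their proportions. The other members have fewer parameters, so their moment vectors form a null set. Up to a constant, the Jacobian of the moment map is the determinant on $\mathcal S$ of the functionals $f\mapsto f(c_l)$ for all centers and $f\mapsto q_lf'(c_l)$ for the free centers. In the above basis this matrix is block triangular. The block of a piece contributes $\prod_lq_l(c_l-a)^2(b-c_l)^2$ times the confluent Vandermonde determinant $\prod_{l<l'}(c_l-c_{l'})^4$. The product over the pieces is proportional to the density of $\Pi$. □

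*Proof of Lemma 3.2.* Let $\ell=2/J$. In each piece $[a,b]$ choose $k-1$ interior points $c_l$ which include the interior atoms of $G_0$, and define there
$$u(x)=\ell^{-2k}(x-a)(b-x)\prod_l(x-c_l)^2\cdot\min_{[a,b]}\varphi.$$
Then $u$ is continuous, $0\le u\le\varphi$, and $u$ vanishes on the support of $G_0$. By (1), the function $\psi=\varphi-\delta u/2$ has $\psi^{(2k)}\ge0$ on each piece.

Next choose $k-1$ distinct interior points $c_l'$ in each piece which include the interior atoms of $G_z$. Let $f\in\mathcal S$ interpolate $\psi$ at the knots, and both $\psi$ and $\psi'$ at the points $c'_l$. The remainder formula for Hermite interpolation gives
$$\psi(x)-f(x)=\frac{\psi^{(2k)}(\zeta)}{(2k)!}(x-a)(x-b)\prod_l(x-c_l')^2\le0$$
for some $\zeta$ in the piece. With $G=(1-t)G_0+tG_1$ we obtain
$$\int\varphi\,dG_z\ge\int\psi\,dG_z=\int f\,dG_z=\int f\,dG\ge\int\psi\,dG.$$
Finally, $\psi=\varphi$ on the support of $G_0$, and $\psi\ge(1-\delta/2)\varphi\ge e^{-\delta}\varphi$ everywhere, because $\delta\le1$. □

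### Appendix A.3. Proofs of the universality theorems

*Proof of Theorem 5.1.* Inequality (3) can be applied to one weight at a time, with the others fixed or integrated against positive measures. Thus, when any $N$ weights are integrated and the rest are fixed,
$$\int L\,dG_z^{\otimes N}\ge\int L\,d\big((1-t)G_0+te^{-\delta}G_1\big)^{\otimes N}. \tag{A.1}$$
Averaging over permutations gives the same inequality for $\bar L$. The case $t=1$, $N=n$ proves (a).

For (b), fix $\mathbf w\in I^n$ and define
$$F_N(z)=\int\bar L(v_1,\dots,v_N,w_{N+1},\dots,w_n)\,dG_z^{\otimes N}(\mathbf v).$$
Let $A_N$ be the average of $F_N$ over $M$. Then $A_0=\bar L(\mathbf w)$, and $A_n=Z_{J,k}$ by Lemma 3.1.

Let $N\ge1$ and $0<t<1$. Apply (A.1) with $G_0=G_z$ and with $G_1$ the point mass at $w_N$. Expand the tensor power and keep the terms containing at most one point mass. As $\bar L$ is symmetric and positive,
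$$F_N\big((1-t)z+tB(w_N)\big)\ge(1-t)^NF_N(z)+Nt(1-t)^{N-1}e^{-\delta}F_{N-1}(z).$$
The map $z\mapsto(1-t)z+tB(w_N)$ sends the convex body $M$ into itself and has Jacobian $(1-t)^r$. Averaging over $z$ therefore yields
$$(1-t)^{-r}A_N\ge(1-t)^NA_N+Nt(1-t)^{N-1}e^{-\delta}A_{N-1}.$$
Subtract the first term on the right, divide by $t$, and let $t\to0$. This gives
$$A_{N-1}\le e^\delta\,\frac{N+r}{N}\,A_N.$$
Multiplying over $N=1,\dots,n$, we get $\bar L(\mathbf w)\le e^RZ_{J,k}$. Integration with respect to $P$ proves (5). □

*Proof of Corollary 5.3.* A sequential predictor defines a conditional distribution $Q$ of the labels given the data matrix, and its total loss is $-\log Q$. By the two invariance assumptions, its expected loss is unchanged if $\mathbf w$ is replaced by a uniformly random rearrangement. The same holds for the grouping predictor. After this replacement the conditional probability of the labels is $\bar L(\mathbf w)$. Nonnegativity of relative entropy and Theorem 5.1 give
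$$E[-\log Q]\ge E[-\log\bar L(\mathbf w)]\ge E[-\log Z_{J,k}]-R.\qquad\square$$

### Appendix A.4. Proofs of the necessity results

*Proof of Theorem 5.4.* Constants here may depend on $G^*$ and $\mathcal F$. We first construct a functional maximized only at $G^*$, and then realize it by data.

Take $2k+2$ interpolation nodes: $-1$, $1$, and each interior atom of $G^*$ twice. Let $h$ range over $\pm1,\dots,\pm(k+1)$. The divided difference of $e^{hx}$ at these nodes has order $2k+1$, so it has the sign of $h$. We can therefore choose $a_h>0$ such that $u(x)=\sum_ha_he^{hx}$ has divided difference zero. Its Hermite interpolant $P(x)=\sum_l\beta_lx^l$ then has degree at most $2k$. Since $u^{(2k+2)}>0$, the remainder formula shows that $u\le P$ on $I$, with equality exactly on the support of $G^*$.

Put $M_G(h)=\int e^{hx}dG$, $M_*=M_{G^*}$, and
$$\Psi(G)=\sum_ha_hM_*(h)\log\frac{M_G(h)}{M_*(h)}-\int P\,d(G-G^*).$$
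The inequality $\log y\le y-1$ gives $\Psi(G)\le\int(u-P)\,dG\le0$. If $\Psi(G)=0$, then $G$ is supported on the $k+2$ atoms of $G^*$ and $M_G(h)=M_*(h)$ for $h=0,\dots,k+1$. By the Vandermonde determinant, $G=G^*$. Compactness now gives $\Psi\le-2c_1<0$ on $\mathcal F$.

In our dataset every attribute has its own records and is zero on all others, so the evidence factorizes. Let $N=c_2n\kappa^{2k}$ with $c_2$ small.

*First kind of attributes.* For each $h$ take $\lfloor Na_hM_*(h)\rfloor$ attributes. Each has $m_0=\lceil4(k+1)^2/\kappa^2\rceil$ records with entry $2h/m_0$ and label $1$. Its column norm is at most $\kappa$, and its likelihood is
$$\sigma(2hw/m_0)^{m_0}=2^{-m_0}e^{hw+O(\kappa^2)}.$$
These attributes contribute to $\log Z(G)-\log Z(G^*)$ the amount
$$N\sum_ha_hM_*(h)\log\frac{M_G(h)}{M_*(h)}+O(N\kappa^2+1).$$

*Second kind of attributes.* These are omitted if $k=0$, when $P$ is constant. An attribute of type $\mathbf e\in\{-1,1\}^{2k}$ has $2k$ records with entry $v=\kappa/\sqrt{2k}$ and labels $(1+e_i)/2$. Its likelihood is
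$$p_{\mathbf e}(w)=4^{-k}\prod_i\big(1+e_i\tanh(vw/2)\big).$$
Let $\psi(\mathbf e)=\sum_l\beta_l(2/v)^le_1\cdots e_l$. Then $|\psi|=O(\kappa^{-2k})$, $\sum_{\mathbf e}p_{\mathbf e}=1$, and
$$\sum_{\mathbf e}\psi(\mathbf e)p_{\mathbf e}(w)=P\big(\tfrac2v\tanh\tfrac{vw}2\big)=P(w)+O(\kappa^2).$$
Take $\lfloor n_{\mathbf e}\rfloor$ attributes of type $\mathbf e$, where $n_{\mathbf e}=(n/2-N\psi(\mathbf e))\int p_{\mathbf e}\,dG^*$. These numbers are nonnegative for small $c_2$. By $\log y\le y-1$, the contribution of these attributes is at most
$$\sum_{\mathbf e}\big(n/2-N\psi(\mathbf e)\big)\int p_{\mathbf e}\,d(G-G^*)+O(1)=-N\int P\,d(G-G^*)+O(N\kappa^2+1).$$

We have used at most $n/2+O(N)\le n$ attributes; let the rest be zero. For $G\in\mathcal F$ the total contribution is at most $N\Psi(G)+O(N\kappa^2+1)$. For small $\kappa$ this is at most $-c_1N+O(1)$. □

*Proof of Corollary 5.5.* If $\mathcal F\supseteq\mathcal G_{1,s-1}$, Theorem 5.1(a) gives $\Delta_n(\mathcal F)\le n(20n^{-\alpha})^{2s-2}$ for large $n$, which tends to zero. The members of $\mathcal G_{1,s-1}$ with exactly $s$ atoms are dense in it. Hence any other closed family omits one of them, and Theorem 5.4 applies with $k=s-2$. □

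### Appendix A.5. Proof of Theorem 5.6

By Theorem 5.1(b), $0\le Z(G)\le e(n+1)^rZ_{1,k}$ for every $G$. Under $\Pi$ the ratio $Z(G)/Z_{1,k}$ therefore has mean $1$ and variance at most $e(n+1)^r$. By Chebyshev's inequality, its average over the $N$ draws is within $\epsilon/4$ of $1$ with probability at least $0.95$.

By Theorem 5.1(a), some $G_0\in\mathcal G_{1,k}$ has $\log Z(G_0)\ge\max_G\log Z(G)-n\delta$. Let $z_0$ be its moment vector and let $t=\epsilon/(8n)$. By (A.1), every $z\in(1-t)z_0+tM$ satisfies
$$Z(G_z)\ge(1-t)^nZ(G_0)\ge e^{-\epsilon/4}Z(G_0).$$
This set has probability $t^r$, so some draw hits it with probability at least $0.95$. Both conclusions follow if all estimates in step 2 are accurate.

To bound the cost, start the sampler with every free weight at the heaviest atom of $G$. Since $\log L$ varies by at most $2\sum_{i,j}|x_{ij}|\le2n\kappa\sqrt m$, this state has posterior probability at least $s^{-n}e^{-2n\kappa\sqrt m}$. The transition operator is positive semidefinite. By Proposition 5.7, total variation error $\eta$ is reached in $O(n(n\log s+n\sqrt m+\log(1/\eta)))$ steps. Fixed weights are covered by taking point masses as their priors.

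With high probability each chosen denominator in (4) is at least $1/(2s)$. By Hoeffding's inequality, a number of independent runs polynomial in $n$, $s$, $1/\epsilon$ and $\log N$ makes all $N$ estimates accurate with probability at least $0.9$.

Finally, (2) is at most $e^{O(k^2)}$. By Stirling's formula it is at least $e^{-O(k^2)}$ when each $c_l$ is within $1/(2k)$ of $-1+2l/k$. Rejection sampling thus needs $e^{O(k^2)}=n^{O(k)}$ trials per draw in expectation. □

### Appendix A.6. Proof of Proposition 5.7

We first treat a Gaussian likelihood, using a saddlepoint approximation whose error does not depend on the dimension. Below, $c,C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise, and $u\cdot v$ is the bilinear product.

Let $\pi=\bigotimes_{j\le n}\pi_j$ be a product distribution on finite sets $\Omega_j$. Let $\xi_j:\Omega_j\to\mathbb R^m$ satisfy $\|\xi_j\|\le a$, where $0<a^2\le c/\log n$. Define
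$$T=\sum_j\xi_j,\qquad p(y)=E_\pi e^{-\|y-T\|^2/2},\qquad\Lambda_j(\theta)=\log E_{\pi_j}e^{\theta\cdot\xi_j},$$
$$S_t(\theta)=\tfrac12\theta\cdot\theta+\sum_{j<n}\Lambda_j(\theta)+t\Lambda_n(\theta).$$

**Step 1. The loop expansion.** For a multigraph $G$, loops allowed, place the tensor $\nabla^{\deg v}S_t(\theta)$ at each vertex $v$ and the matrix $(\nabla^2S_t(\theta))^{-1}$ on each edge. Contracting all indices gives a number $\operatorname{val}G$. Put
$$\Gamma_1=\tfrac12\log\det\nabla^2S_t,\qquad\Gamma_g=\sum_G\frac{(-1)^{|V(G)|+1}\operatorname{val}G}{|\operatorname{Aut}G|}\quad(g\ge2).$$
The sum is over connected bridgeless multigraphs with all degrees at least $3$ and $|E|-|V|+1=g$. For an integer $K$, let
$$\Gamma(\hbar,t,\theta)=S_t(\theta)+\sum_{g=1}^K\hbar^g\Gamma_g(t,\theta).$$

We use Laplace's expansion in its effective action form (Jackiw, 1974; Etingof, 2024, Sections 2.7, 3.5–3.7 and 3.13–3.14). For real $t$ near $0$, where $S_t$ is uniformly strongly convex, and as $\hbar\downarrow0$,
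$$-\hbar\log\int_{\mathbb R^m}e^{-(S_t(\theta)-y\cdot\theta)/\hbar}\frac{d\theta}{(2\pi\hbar)^{m/2}}=\operatorname{crit}_\theta\{\Gamma(\hbar,t,\theta)-y\cdot\theta\}+O(\hbar^{K+1}), \tag{A.2}$$
locally uniformly in $(t,y)$. Here $\operatorname{crit}$ is the value at the critical point near the minimizer of $S_t-y\cdot\theta$. The left side expands over connected graphs, and taking the critical value assembles these from bridgeless pieces joined in a tree. The remainder in (A.2) may depend on all the data; we use it only to identify Taylor coefficients.

**Step 2. Bounds on the coefficients.** Fix a real $\theta_0$. Let $P_j\propto e^{\theta_0\cdot\xi_j}\pi_j$ and $H=\mathrm{Id}+\sum_j\operatorname{Cov}_{P_j}\xi_j$. Given real functions $f_j$ on $\Omega_j$, let $\partial_\lambda$ denote differentiation at $\lambda=0$ after each $\pi_j$ is replaced by $e^{\lambda f_j}\pi_j$.

**Lemma A.1.** *For complex $\|\theta-\theta_0\|\le1$ and $|t|\le3$, we have $\|H^{-1/2}\nabla^2S_tH^{-1/2}-\mathrm{Id}\|\le Ca$, and for all $g\ge1$,*
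$$|\partial_t\Gamma_g|\le(Cga^2)^g,\qquad|\partial_\lambda^2\Gamma_g|\le(Cga^2)^g\sum_j\operatorname{Var}_{P_j}f_j.$$

*Proof.* The normalized complex weights $P_j^\theta\propto e^{\theta\cdot\xi_j}\pi_j$ equal $(1+O(a))P_j$. Let $l\ge2$ and let $\omega$ be a primitive $l$-th root of unity. For $\alpha\in\Omega_j^l$ put $\eta(\alpha)=\sum_i\omega^i\xi_j(\alpha_i)$ and $\phi(\alpha)=\sum_i\omega^if_j(\alpha_i)$. The cumulant formula of Good (1975) reads
$$\partial_\lambda^q\nabla^{l-q}\Lambda_j=\frac1l\sum_\alpha\prod_iP_j^\theta(\alpha_i)\,\phi(\alpha)^q\,\eta(\alpha)^{\otimes(l-q)}.$$
It follows by multiplying the moment generating functions at $\omega z,\dots,\omega^lz$ and comparing terms of degree $l$. We have $\|\eta\|\le la$. Under $P_j^{\otimes l}$, also $E\eta\eta^*=l\operatorname{Cov}_{P_j}\xi_j$ and $E|\phi|^2=l\operatorname{Var}_{P_j}f_j$. The case $l=2$, together with $\|\nabla^2\Lambda_n\|=O(a^2)$, gives the first assertion.

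Change coordinates by replacing $\eta$ with $H^{-1/2}\eta$. The edge matrices now have norm at most $2$. Summing over $j$, a derivative of $S_t$ in $(\theta,\lambda)$ of total order $l\ge3$ has the form $\sum_\alpha\nu(\alpha)\phi^q\eta^{\otimes(l-q)}$, where
$$\|\eta\|\le la,\qquad\sum|\nu|\,\eta\eta^*\preceq C^l\,\mathrm{Id},\qquad\sum|\nu||\phi|^2\le C^l\sum_j\operatorname{Var}_{P_j}f_j. \tag{A.3}$$
The tensor $\partial_t\nabla^lS_t=\nabla^l\Lambda_n$, $l\ge2$, has this form too, and in addition $\sum|\nu|\le C^l$.

A derivative of $\operatorname{val}G$ in $t$ or $\lambda$ either marks a vertex or, acting on an inverse matrix, subdivides an edge by a marked vertex. The first derivative of $\Gamma_1$ is half the value of a loop on a marked vertex. Each original term thus yields at most $Cg^2$ connected bridgeless graphs with $g$ independent cycles and one or two marks. The orders of their vertices satisfy $l_v\le\deg v+2$ and $\sum_vl_v\le Cg$.

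In such a graph, start from a path joining the marked vertices, or from the single marked vertex. The graph can be built from it by adding $g$ *ears*: paths or cycles which meet the part already built only at their ends. Indeed, an unused edge touching that part lies on a cycle, which we follow until it first returns.

Remove the ears in reverse order. The inner vertices of the last ear are unmarked and have degree two. By (A.3), summing over the label $\alpha$ of such a vertex gives a matrix of norm at most $C^{l_v}$. The ear therefore reduces to a kernel $\eta(\alpha_u)\cdot A\eta(\alpha_v)$ in the labels of its ends, where $\|A\|$ is at most the product of the norms along the ear.

Grothendieck's inequality (Pisier, 2012) says that a matrix of inner products of vectors from a complex unit ball is twice a convex combination of matrices $\chi(\alpha)\chi'(\alpha')$ with $|\chi|,|\chi'|\le1$. Absorb $\chi$ and $\chi'$ into the weights $\nu$ at the ends, which preserves (A.3). This removes the ear at the cost of a factor $2\|A\|(l_ua)(l_va)$. The argument also covers $u=v$.

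By Cauchy–Schwarz and (A.3), the remaining path is bounded by $\prod_vC^{l_v}$ over its vertices, times $\sum_j\operatorname{Var}_{P_j}f_j$ in the case of two marks. There are $2g$ ear ends, at most $\deg v$ of them at $v$. Apart from the variance factor, each term is therefore at most $C^ga^{2g}\prod_v(\deg v)!$, with the product over the original graph.

For $g\ge2$, an original graph has $E\le3(g-1)$ edges and $V=E-g+1$ vertices. Counting degree sequences and pairings of half-edges gives, for each $E$,
$$\sum_G\frac{\prod_v(\deg v)!}{|\operatorname{Aut}G|}\le2^{2E}\frac{(2E-1)!!}{V!}\le8^EE^{g-1}.$$
Summation over $E$ completes the proof. □

Choose $K=\lfloor c_0/a^2\rfloor$ with $c_0$ a small absolute constant. Then $\sum_{g\le K}|\hbar|^g(Cga^2)^g=O(a^2|\hbar|)$ for $|\hbar|\le3$. With $f_j=u\cdot\xi_j$, the derivative $\partial_\lambda^2\Gamma_g$ equals $u\cdot\nabla^2\Gamma_gu$. Hence, on the domain of Lemma A.1,
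$$\|H^{-1/2}\nabla^2\Gamma H^{-1/2}-\mathrm{Id}\|\le\tfrac12. \tag{A.4}$$
As $\theta_0$ was arbitrary, $\Gamma(-1,1,\cdot)$ is strongly convex on $\mathbb R^m$. Define
$$\Phi_n(y)=\min_\theta\{\Gamma(-1,1,\theta)-y\cdot\theta\},$$
and define $\Phi_j$ in the same way from the first $j$ vectors, with the same $K$. From now on $\theta_0$ is the minimizer for $\Phi_n(y)$, and $P_j$ and $H$ refer to this point.

**Step 3. Accuracy of the approximation.**

**Lemma A.2.** *For every $y$ and every value $x$ of $\xi_n$,*
$$\Phi_{n-1}(y-x)-\Phi_n(y)=\theta_0\cdot x-\Lambda_n(\theta_0)+O(a^2),\qquad\big|Ee^{\Phi_{n-1}(y-\xi_n)-\Phi_n(y)}-1\big|\le3^{1-K}.$$

*Proof.* For complex $|\hbar|\le3$ put $y(\hbar)=\nabla\Gamma(\hbar,-\hbar,\theta_0)$, so that $y(-1)=y$. Lemma A.1 gives, on $\|\theta-\theta_0\|\le1$,
$$\Gamma(\hbar,-\hbar,\theta)-\Gamma(\hbar,0,\theta)=-\hbar\Lambda_n(\theta)+O(a^2|\hbar|^2).$$
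By Cauchy's estimate the same relation holds for the gradients at $\theta_0$. Consequently $y(\hbar)+\hbar x-\nabla\Gamma(\hbar,0,\theta_0)$ has norm $O(a|\hbar|)$. By (A.4), the map
$$z\mapsto z-H^{-1}\big(\nabla\Gamma(\hbar,0,\theta_0+z)-y(\hbar)-\hbar x\big)$$
is a $\frac12$-contraction of the ball $\|H^{1/2}z\|\le1$ into itself. Its fixed point $z$ is analytic in $\hbar$, real for real $\hbar$, and satisfies $\|H^{1/2}z\|=O(a|\hbar|)$. Consider the difference of critical values
$$D_x(\hbar)=\big[\Gamma(\hbar,0,\theta_0+z)-(y(\hbar)+\hbar x)\cdot(\theta_0+z)\big]-\big[\Gamma(\hbar,-\hbar,\theta_0)-y(\hbar)\cdot\theta_0\big].$$
Taylor's formula and (A.4) give
$$D_x(\hbar)=\hbar\big(\Lambda_n(\theta_0)-\theta_0\cdot x\big)+O(a^2|\hbar|^2).$$
Since $D_x(-1)=\Phi_{n-1}(y-x)-\Phi_n(y)$, the first claim follows. Moreover, $W(\hbar)=E\exp(-D_{\xi_n}(\hbar)/\hbar)$ is analytic and bounded by $2$ in $|\hbar|<3$.

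For small $\hbar>0$, integrate over $\theta$ the exact identity
$$e^{-(S_{-\hbar}(\theta)-y(\hbar)\cdot\theta)/\hbar}=E\,e^{-(S_0(\theta)-(y(\hbar)+\hbar\xi_n)\cdot\theta)/\hbar}.$$
Applying (A.2) to both sides shows that $W-1$ vanishes to order at least $K$ at $0$. The Schwarz lemma gives $|W(-1)-1|\le3\cdot3^{-K}$. □

Put $N=n/a$. The function $p$ satisfies the recursion of Lemma A.2 exactly, and $\Phi_0(y)=-\|y\|^2/2$. Induction on the number of vectors gives
$$\sup_y|\log p(y)-\Phi_n(y)|\le Cn3^{-K}\le N^{-200}, \tag{A.5}$$
provided the constant in $a^2\le c/\log n$ is small enough.

Let $\mu_y\propto e^{-\|y-T\|^2/2}\pi$, and mark its moments by the subscript $y$. The first claim of Lemma A.2, inequality (A.5) and symmetry in $j$ show that
$$\text{the $j$-th marginal of $\mu_y$ equals $e^{O(a^2)}P_j$ pointwise.} \tag{A.6}$$

**Step 4. Variances of additive functions.**

**Lemma A.3.** *We have $\operatorname{Cov}_yT\preceq(1-\frac1{8n})\mathrm{Id}$. Moreover, for $F=\sum_jf_j$ and $b=\operatorname{Cov}_y(T,F)$,*
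$$Q(f):=\operatorname{Var}_yF+b\cdot(\mathrm{Id}-\operatorname{Cov}_yT)^{-1}b\le(1+Ca^2)\sum_j\operatorname{Var}_yf_j.$$

*Proof.* Let $p_\lambda$ and $\Gamma^\lambda$ denote $p$ and $\Gamma(-1,1,\cdot)$ for the measures $e^{\lambda f_j}\pi_j$. Inequality (A.5) holds for them too, since normalization shifts both terms equally. Let $h=N^{-50}$, and call $h^{-2}(\psi(h)+\psi(-h)-2\psi(0))$ the *second difference* of a function $\psi$. We have
$$\log p_\lambda(y+\lambda u)=\log p(y)-\lambda\,y\cdot u-\tfrac12\lambda^2\|u\|^2+\log E_ye^{\lambda(u\cdot T+F)}.$$
If $|u\cdot T+F|\le N^{10}$, the fourth derivative of this function is $O(N^{40})$. Its second difference is then
$$\operatorname{Var}_y(u\cdot T+F)-\|u\|^2+O(N^{-60}). \tag{A.7}$$
For any vector $z$, use $\theta_0+\lambda z$ as a trial point in the minimum defining $\Phi_n$. It is optimal at $\lambda=0$. By (A.5), expression (A.7) is at most $4N^{-100}$ plus the second difference of
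$$\lambda\mapsto\Gamma^\lambda(\theta_0+\lambda z)-(y+\lambda u)\cdot(\theta_0+\lambda z). \tag{A.8}$$

First take $f=0$, $\|u\|=1$ and $z=u/(4n)$. By (A.4), $\nabla^2\Gamma^0\preceq4n\,\mathrm{Id}$, so the second difference of (A.8) is at most $-1/(4n)$. This proves the first assertion.

For the second assertion, note that $Q(f)=\max_u\{\operatorname{Var}_y(u\cdot T+F)-\|u\|^2\}$. Suppose first that $\sum_j\operatorname{Var}_yf_j\le1$ and $|f_j|\le N^8$. The maximizing $u$ has $\|u\|\le8n\|b\|\le8n^{3/2}\le N^2$, so (A.7) applies. Take $z=0$ in (A.8). For $|\lambda|\le h$, Lemma A.1 applied to the tilted measures, together with (A.6), bounds the second derivative of (A.8) by $(1+Ca^2)\sum_j\operatorname{Var}_yf_j$. Thus the quadratic form
$$Q_0(f)=Q(f)-\sum_j\operatorname{Var}_yf_j$$
is at most $Ca^2$ for such $f$.

It remains to remove the bound on $|f_j|$. The joint law of coordinates $j\ne l$ is proportional to $\pi_j\pi_l\,\tilde p(y-\xi_j-\xi_l)$, where $\tilde p$ omits these two vectors. By the first assertion, the Hessian of $\log\tilde p$ lies between $-\mathrm{Id}$ and $0$. So this joint law is within a constant factor of the product of its marginals. Also, $\|b\|\le2n^2a\max_jE_y|f_j|$. The bilinear form of $Q_0$ therefore satisfies
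$$|Q_0(f,f')|\le N^6\max_jE_y|f_j|\,\max_jE_y|f'_j|.$$
Now normalize a general $f$ by $E_yf_j=0$ and $\sum_j\operatorname{Var}_yf_j=1$, and let $f_j'$ be $f_j$ clipped to $[-N^8,N^8]$. Clipping does not increase variances, and $E_y|f_j-f_j'|\le N^{-8}$. Hence $Q_0(f)\le Q_0(f')+2N^{-2}\le Ca^2$. □

**Step 5. The spectral gap for smoothed likelihoods.** Let $U$ be smooth, positive, bounded and log-concave on $\mathbb R^m$, and let
$$\mu\propto\pi\cdot\int U(y)e^{-\|y-T\|^2/2}dy. \tag{A.9}$$
This is a mixture of the measures $\mu_y$, with mixing density proportional to $Up$. We have $-\nabla^2\log(Up)\succeq\mathrm{Id}-\operatorname{Cov}_yT\succ0$ and $\nabla_yE_yF=b$.

The inequality of Brascamp & Lieb (1976) states that $\operatorname{Var}\psi\le E[\nabla\psi\cdot(\nabla^2V)^{-1}\nabla\psi]$ under a density $e^{-V}$ with $\nabla^2V\succ0$. Combining it with the law of total variance and Lemma A.3, we get
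$$\operatorname{Var}_\mu F\le E\,Q(f)\le(1+\beta)\sum_j\operatorname{Var}_\mu f_j,\qquad\beta=Ca^2. \tag{A.10}$$

We finish by a standard induction (Carlen et al., 2003; Anari et al., 2020). Write $w_j$ for the coordinates. Let $C_l$ be the best constant in
$$\operatorname{Var}_\mu\psi\le C_l\,\mathcal E(\psi),\qquad\mathcal E(\psi)=\sum_jE_\mu\operatorname{Var}(\psi\mid w_i,\ i\ne j),$$
over measures (A.9) in which all but $l$ of the $\pi_j$ are point masses. Then $C_1\le1$. For $f_j=E[\psi\mid w_j]$ we have $\sum_j\operatorname{Var}f_j=\operatorname{Cov}(\psi,F)$. Cauchy–Schwarz and (A.10) give $\sum_j\operatorname{Var}f_j\le(1+\beta)\operatorname{Var}\psi$. Conditioning on each free coordinate and summing yields
$$l\operatorname{Var}\psi\le C_{l-1}(l-1)\mathcal E(\psi)+(1+\beta)\operatorname{Var}\psi.$$
Hence $C_n\le\prod_{l=1}^{n-1}(1-\beta/l)^{-1}\le2$, because $\beta\log n$ is small.

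**Step 6. The logistic likelihood.** Let $Y,Y'$ be independent centered Gaussian variables with small variance $\tau$. Define
$$u(z)=E\big[\sigma(z+\mathrm iY)\ \big|\ |Y|\le\tfrac1{10}\big].$$
With $q=\sigma(z)$ we have $\sigma(z+\mathrm iY)=qe^{\mathrm iY}/(1+q(e^{\mathrm iY}-1))$. Since $Y$ is symmetric and $|e^{\mathrm iY}-1|\le1/10$ on the conditioning event, it follows that $u=qe^{\chi(q)}$ with $\chi$ real and $|\chi|,|\chi'|,|\chi''|\le1/5$ on $[0,1]$. Therefore
$$(\log u)''=q(1-q)\big(-1+(1-2q)\chi'+q(1-q)\chi''\big)<0,$$
so $u$ is positive, bounded and log-concave.

On the event $|Y'+\mathrm iY|\le1/10$, the conditional mean of $\sigma(z+Y'+\mathrm iY)$ is $\sigma(z)$, by the mean value property. The complementary event has probability $e^{-1/(200\tau)}$. Also, $|\sigma(z+Y'+\mathrm iY)|\le2e^{|Y'|}\sigma(z)$ when $|Y|\le1/10$. By Cauchy–Schwarz, uniformly in $z$,
$$Eu(z+Y')=\sigma(z)\big(1+O(e^{-1/(400\tau)})\big).$$

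Take $\tau=c_1/\log(2m)$ with $c_1$ small. Replacing every factor $\sigma(z)$ of $L$ by $Eu(z+Y')$ then changes $L$ by a factor between $1/2$ and $2$. The modified posterior has the form (A.9), with
$$\xi_j=\tau^{-1/2}w_j\big((2d_i-1)x_{ij}\big)_{i\le m},\qquad U(y)=\prod_iu\big((2d_i-1)b_i+\sqrt\tau\,y_i\big).$$
Here $a=\kappa/\sqrt\tau$, so the condition on $a$ holds when $\kappa\log(n+m)$ is small enough.

Both the variance and each term of $\mathcal E$ are infima of integrals of squares. Returning to the true likelihood therefore multiplies the constant $C_n\le2$ by at most $4$. The Dirichlet form of the Gibbs sampler is $\mathcal E/n$, so its spectral gap is at least $1/(8n)$. □
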